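# A short-seed method for finding a second-order stationary point of nonconvex equality constrained optimization with logarithmically many random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-CG based augmented Lagrangian method of He, Lu and Pong draws a new random vector each time it looks for negative curvature. We ask how much randomness a whole run needs. We propose a method that finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point of an equality constrained problem in $n$ variables with $\mathcal O(\log(n/\epsilon))$ random bits in total, given a nearly feasible point. It uses $(\epsilon^{-1}\log n)^{\mathcal O(1)}$ gradient evaluations and matrix-vector products, the latter formed exactly with a fixed-point approximation of the Hessian. Neither a constraint qualification nor a computational hardness assumption is required. Earlier methods with a comparable dependence on $n$ draw new randomness at every saddle point, so the dependence of the number of random bits on $1/\epsilon$ falls from polynomial to logarithmic. We also show that our bound is optimal up to a constant factor in high dimension.

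## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. We seek an approximate second-order stationary point (SOSP) when $n$ is so large that second derivatives are available only through matrix-vector products.

Xie and Wright [26] and He, Lu and Pong [10] gave augmented Lagrangian (AL) methods for this task with guarantees on the number of products. The method of [10] starts from a nearly feasible point and is analyzed both with and without a generalized linear independence constraint qualification (GLICQ). Better iteration bounds are known under constraint qualifications [5, 9], given a suitable eigenvalue computation at each iteration.

The methods of [10, 26] are randomized. Following [20], they call a randomly started Lanczos method [16] whenever the gradient is small. Related unconstrained methods also draw new randomness at every saddle point [1, 2, 14]. Some randomness is unavoidable, since a deterministic method can need $\Omega(n)$ oracle calls to leave one saddle point [7, Proposition 9.2]. This leads to our question.

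> *Must the number of random bits grow with the number of saddle points, or can one short seed serve the entire run?*

The difficulty is that a negative curvature step writes information about the random vector into the next iterate, on which the next Hessian depends. For example, let
$$F(x)=\phi(\|x\|)-\psi(\|x\|)\,x_n^2/\|x\|,$$
where $\phi,\psi$ are smooth, $\phi(r)=-r^2/2$ near $0$, $\phi(r)=(r-1)^2/2-1$ for $r\ge1/2$, and $\psi$ has compact support in $(0,\infty)$ and equals $1$ near $1$. Run [10, Algorithm 1] from the origin, using the same random unit vector $v$ in every Lanczos call. The first step goes to $-v$. There the gradient has norm at most $2|v_n|$, the vector $v$ is a Hessian eigenvector with eigenvalue $1$, and the last diagonal entry of the Hessian is $-2+\mathcal O(v_n^2)$. The method therefore certifies a point of large negative curvature with probability tending to one as $n\to\infty$.

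General tools for saving randomness do not answer the question. Recycling schemes for adaptively chosen inputs [11, 13] need a seed whose length is at least linear in the number of calls, and Hoza and Klivans [11] prove this necessary in their model. Generators for bounded memory [18] need a seed at least as long as the memory, which here exceeds $n$. Gradient descent with only a random starting point can take exponential time [8].

Our contributions are as follows.

- We propose a method that finds an approximate SOSP of an unconstrained problem with logarithmically many random bits and a number of products polylogarithmic in $n$ (Theorem 3.1). It extends to problem (1) without any constraint qualification (Theorem 4.1). We know of no earlier method with both properties.
- We show that $\Omega(\log n)$ random bits are necessary in the same oracle model (Theorem 5.1).

**Table 1.** Bounds for finding an $(\epsilon,\sqrt\epsilon)$-SOSP of (1).

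| Method | GLICQ | Random input | Operation complexity |
|---|---|---|---|
| Proximal AL [26] | yes | $\widetilde{\mathcal O}(\epsilon^{-11/2})$ vectors in $\mathbb R^n$ | $\widetilde{\mathcal O}(\epsilon^{-11/2}\min\{n,\epsilon^{-3/4}\})$ |
| Newton-CG based AL [10] | yes | $\widetilde{\mathcal O}(\epsilon^{-7/2})$ vectors in $\mathbb R^n$ | $\widetilde{\mathcal O}(\epsilon^{-7/2}\min\{n,\epsilon^{-3/4}\})$ |
| Newton-CG based AL [10] | no | $\widetilde{\mathcal O}(\epsilon^{-11/2})$ vectors in $\mathbb R^n$ | $\widetilde{\mathcal O}(\epsilon^{-11/2}\min\{n,\epsilon^{-5/4}\})$ |
| This paper | no | $\mathcal O(\log(n/\epsilon))$ bits | $(\epsilon^{-1}\log n)^{\mathcal O(1)}$ |

The result has two limitations. It requires exact products with a rounded Hessian (Assumption 3.2), whereas [10, 26] use exact real products. Also, our polynomial has very large degree, so the method is not meant for practical use.

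The idea is the following. At a saddle point we aim for an escape direction that does not depend on the seed. It is specified by partial traces of a matrix power, whose direct computation takes at least $n$ products. We use intermediate values of this computation, in place of random numbers, to drive trial runs of a descent method. If a trial run reaches an SOSP, we are done. Otherwise it gets stuck at a saddle point, and the negative curvature found there reveals one of the values that drove it. Error correction turns these hints into an exact computation of the partial traces with few products. The next iterate is then independent of the seed, which can be used again.

The tools come from complexity theory. Learning a computation layer by layer from a failed generator is due to Impagliazzo and Wigderson [12] and Chen and Tell [4]. Our layers are those of the sum-check protocol [17]. Our reconstruction adapts that of Shaltiel and Umans [21], with the line decoding of [25]. These techniques were combined in [3], and [6] uses a randomness-efficient reconstruction in a related two-case argument for graph problems. Extracting values from a polynomial that vanishes on a generator is an idea of [15]. What we add is a predictor built from the saddle points of the objective, in such a way that both cases advance the same optimization run.

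Section 2 fixes notation. Sections 3 and 4 treat the unconstrained and constrained problems, and Section 5 gives the lower bound. The proofs are in Section 6, and open questions are in Section 7.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_{\min}$ for the least eigenvalue, and $\mathbf e_i$ for a coordinate vector. For a prime $q$, the elements of the field $\mathbb F_q$ are identified with the integers $0,\dots,q-1$. We assume $n\ge2$. Constants hidden in $\mathcal O(\cdot)$ are absolute, except in the bounds for problem (1).

**Definition 2.1** ([10]). A point $x$ is an *$(\epsilon_1,\epsilon_2)$-SOSP* of (1) if, for some $\lambda\in\mathbb R^m$,
$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon_1,\qquad\|c(x)\|\le\epsilon_1,\tag{2}$$
$$d^T\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)d\ge-\epsilon_2\|d\|^2\quad\text{whenever }\nabla c(x)^Td=0.\tag{3}$$

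We use the standard fact that $R$ four-wise independent uniform signs can be generated from $4\lceil\log_2R\rceil$ random bits. One takes the first bit of each value of a random polynomial of degree at most three over the field with $2^{\lceil\log_2R\rceil}$ elements.

## 3 A short-seed method for unconstrained optimization

We first study
$$\min_{x\in\mathbb R^n}F(x)\tag{4}$$
with tolerances $\epsilon_g,\epsilon_H\in(0,1)$ and failure probability $\delta\in(0,1)$. The smoothness assumption is that of [10], with known constants.

**Assumption 3.1.** For a known point $u^0$, the set $\mathscr L=\{x:F(x)\le F(u^0)\}$ is compact, and $\nabla^2F$ is $L$-Lipschitz on a convex open set $\Omega\supset\mathscr L$. Moreover, $F(u^0)-\inf F\le\Delta$ and $\|\nabla^2F\|\le U$ on $\mathscr L$. The numbers $L,\Delta\ge1$ and the integer $U\ge1$ are known.

**Assumption 3.2.** There are a known integer $D\ge1$ and symmetric matrices $\widehat H(x)$, depending only on $x$, such that
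$$D\widehat H(x)\in\mathbb Z^{n\times n},\qquad\|\widehat H(x)-\nabla^2F(x)\|\le\epsilon_H/8\qquad(x\in\mathscr L).$$
We can evaluate $\nabla F(x)$, and we can evaluate $\widehat H(x)v$ exactly for integer vectors $v$.

Assumption 3.2 holds when the coefficients of a Hessian-vector routine are rounded to enough digits and the routine is then run in integer arithmetic. For instance, the robust regression problem in [10] has Hessians $X^TS_1(x)X+S_2(x)$ with diagonal $S_1,S_2$, and it suffices to round $X$, $S_1$ and $S_2$.

A single product with a vector of extremely long integers would reveal all of $\widehat H(x)$. We therefore also bound the bit length of the vectors we use.

### 3.1 Main components of the method

Let $k=\lceil\log_2n\rceil$ and $T=\lceil768L^2\Delta\epsilon_H^{-3}\rceil$. Let $W$ be the least power of two satisfying
$$W\ge\max\{W_0,\ k,\ T+1,\ (U+2)/\epsilon_H,\ \log_2(2D(U+1)),\ 1/\delta\},\tag{5}$$
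where $W_0$ is a sufficiently large absolute constant. Set
$$K=W^4,\quad N=W^{53},\quad\Gamma=2^{W^2},\quad M=k(T+1),$$
$$\nu=\lceil k/\log_2W\rceil,\quad\kappa=4\nu W,\quad\ell=3\nu\log_2(2W^{30}).$$
Let $\mathcal Q$ consist of the first $3W^5$ primes above $W^{30}$. By the prime number theorem, they are all below $2W^{30}$.

The seed has two independent parts. The first generates vectors $s^1,\dots,s^N\in\{\pm1\}^n$ whose $Nn$ entries are four-wise independent. The second consists of three independent uniform integers in $[0,2^\ell)$.

**Moves and tests.** A *state* is a point $x\in\mathscr L$ with $\|\nabla F(x)\|\le\epsilon_g$. For $x\in\mathscr L$, the procedure $\mathrm{Desc}(x)$ takes steepest descent steps of length $\epsilon_g/(U+L)$ until it reaches a state. Put
$$A_x=D\big((U+1)I-\widehat H(x)\big),\qquad a=D(U+1+\epsilon_H/4).$$
Then $A_x$ is a positive semidefinite integer matrix with $\|A_x\|\le2D(U+1)$. An integer vector $v$ *succeeds* at $x$ if $\|A_x^Kv\|>a^K\|v\|$, and it *fails* otherwise.

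- $\mathrm{Move}(x,v)$ returns $x$ if $v$ fails. Otherwise it sets $d=A_x^Kv/\|A_x^Kv\|$, reverses $d$ if $d^T\nabla F(x)>0$, and returns $\mathrm{Desc}(x+\frac{\epsilon_H}{4L}d)$.
- $\mathrm{Test}(x)$ returns $y_x=A_x^Ks^j$ for the first $j$ with $\|A_x^Ks^j\|\ge\Gamma a^K\sqrt n$. If no such $j$ exists, it *halts* the entire algorithm with output $x$.

The vector $y_x$ is never used as a search direction.

**An escape direction independent of the seed.** Fix a state $x$ and write $A=A_x$. Let $\mathcal I=\{0,\dots,W-1\}$. Index the coordinates by strings in $\mathcal I^\nu$, padding $A$ with zeros and setting $\mathbf e_i=0$ for unused strings. For a string $\pi$ of length at most $\nu$, let
$$\tau(\pi)=\sum_{i\text{ begins with }\pi}(A^{2K})_{ii}.$$
Starting from the empty string, repeatedly append the least digit that maximizes $\tau$. We call the resulting index $i(x)\in\mathcal I^\nu$ the *pivot* of $x$. Each $\tau(\pi)$ is an integer in $[0,2^{3W^5}]$, so it is determined by its residues modulo the primes in $\mathcal Q$.

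Fix $q\in\mathcal Q$. For an integer matrix $C$, let $\widetilde C(u,w)$ be the polynomial on $\mathbb F_q^\nu\times\mathbb F_q^\nu$ that has degree less than $W$ in each variable and agrees with $C$ modulo $q$ on $\mathcal I^\nu\times\mathcal I^\nu$. By Lagrange interpolation, a value of $\widetilde A$ costs one product with a vector whose entries lie in $\{0,\dots,q-1\}$.

We define polynomials $P_0,\dots,P_J$ in $(u,w,z)\in\mathbb F_q^{3\nu}$, starting with $P_0=\widetilde A(u,w)$. To *sum out* a variable means to sum over its values in $\mathcal I$.

1. For $C=A,A^2,A^4,\dots,A^K$ in turn, append $\widetilde C(u,z)\widetilde C(z,w)$. Then append the $\nu$ polynomials obtained by summing out $z_\nu,\dots,z_1$ one at a time. The last of these is $\widetilde{C^2}(u,w)$.
2. Append $\widetilde{A^{2K}}(z,z)$, followed again by the $\nu$ polynomials obtained by summing out $z_\nu,\dots,z_1$.

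This list has the following properties.

- Its length is given by $J=(\log_2K+2)(\nu+1)$, and each $P_i$ has total degree at most $\kappa$.
- A value of $P_i$ is determined by at most $W$ values of $P_{i-1}$, at points that depend only on the argument.
- Each residue $\tau(\pi)\bmod q$ is a value of a polynomial from step 2.

**A predictor.** For $r\in\mathbb F_q^k$, let $v(r)\in\mathbb Z^n$ consist of the first $n$ entries of $(1,r_1)\otimes\cdots\otimes(1,r_k)$, computed over the integers. Given a vector $y=(y',y'')$ split into halves, *contracting $y$ with $t$* means replacing it by $y'+ty''$. If $y\in\mathbb R^n$ is padded with zeros to length $2^k$, contracting it with $r_1,\dots,r_k$ in turn gives $y^Tv(r)$.

For $0\le j<M$, the procedure $\mathrm{Guess}_x(r_1,\dots,r_j)$ predicts a next term of the sequence.

1. Cut the sequence into consecutive blocks of length $k$ and a remainder of length less than $k$.
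2. Starting from $x$, apply $\mathrm{Move}(\cdot,v(r))$ for each block $r$ in turn. Call the resulting state $x'$.
3. Call $\mathrm{Test}(x')$. Contract the padded vector $y_{x'}$ with the entries of the remainder to obtain $(y',y'')$.
4. Return the least minimizer of $\|y'+ty''\|$ over $t\in\{0,\dots,q-1\}$.

**Decoding on a line.** Identify $\mathbb F_q^{3\nu}$, as a vector space, with the field $\mathbb K$ of $q^{3\nu}$ elements, and fix a generator $g$ of its multiplicative group. Let $P$ be one of the $P_i$, and let $\sigma$ be a positive integer, called the *stride*. For $w\in\mathbb K$ and $0\le j<M$, put
$$\phi_j(w)=\mathrm{Guess}_x\big(P(g^{-j\sigma}w),\dots,P(g^{-2\sigma}w),P(g^{-\sigma}w)\big).\tag{6}$$

The *line from $p$ to $p'$* is the map $t\mapsto p+t(p'-p)$ on $\mathbb F_q$. The procedure $\mathrm{Decode}(p,p')$ is given $P(p)$ and the inputs of (6) at all points of this line. It tries to find the restriction of $P$ to the line.

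1. Compute every $\phi_j$ at every point of the line.
2. List the univariate polynomials of degree at most $\kappa$ that agree, for some $j$, with $\phi_j(p+t(p'-p))$ for at least $q/(2M)$ values of $t$.
3. If exactly one member of the list takes the value $P(p)$ at $t=0$, return it. Otherwise *abort*.

**Evaluation from a table.** Reduce the three random integers modulo $|\mathbb K|\le2^\ell$ and read them in base $q$. This gives $\alpha,\beta,\xi\in\mathbb K$. Let $E=\{0,1,2,4,\dots,2^{\ell-1}\}$. *Record $j$* of $P$ consists of the restrictions of $P$ to the lines from $g^j\alpha$ to $g^{j+e}\beta$, for $e\in E$. The *table* of $P$ consists of records $0,\dots,M-1$.

For $\sigma\in E\setminus\{0\}$, record $j$ can be computed from records $j-\sigma,\dots,j-M\sigma$. Multiplication by $g^{-\sigma}$ maps the lines of record $j$ to those of record $j-\sigma$, so the inputs of (6) are available. The required endpoint values are obtained as follows.

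1. Read $P(g^j\beta)$ from the line with $e=\sigma$ in record $j-\sigma$.
2. Call $\mathrm{Decode}(g^j\beta,g^j\alpha)$. After the substitution $t\mapsto1-t$, this gives the restriction for $e=0$, and in particular $P(g^j\alpha)$.
3. Call $\mathrm{Decode}(g^j\alpha,g^{j+e}\beta)$ for the remaining $e\in E$.

Any record $i\in[0,2^\ell)$ can now be reached from the table in $\ell M$ such steps. Suppose that we have the records
$$(i\bmod2^h)+j2^h,\qquad0\le j<M.\tag{7}$$
For $h=0$ these form the table. With $M$ steps of stride $2^h$ we extend them to $0\le j<2M$, and the extended family contains (7) with $h+1$ in place of $h$. For $h=\ell$, the family contains record $i$.

Finally, $\mathrm{Eval}(P,w)$ treats each of the points $w'=w+\theta\xi$, $\theta=1,\dots,\kappa+1$. It aborts if $\alpha w'=0$. Otherwise it finds $i\in[0,|\mathbb K|-1)$ with $w'=g^i\alpha$, computes record $i$, and reads off $P(w')$. It then interpolates in $\theta$ and returns the value at $\theta=0$.

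Note that $\mathrm{Eval}(P_i,\cdot)$ uses only the table of $P_i$ and the predictor. It never evaluates $P_{i-1}$, so the costs of successive polynomials add rather than multiply.

### 3.2 A short-seed method for problem (4)

**Algorithm 1.**

1. Draw the seed and set $x^0=\mathrm{Desc}(u^0)$.
2. For $t=0,\dots,T$, do the following with the polynomials and the predictor of the state $x^t$.
   - (a) Call $\mathrm{Test}(x^t)$.
   - (b) For each $q\in\mathcal Q$ and $i=0,\dots,J$, build the table of $P_i$ by interpolating $\kappa+1$ values on each line. Compute values of $P_0$ directly, and values of $P_i$ for $i\ge1$ through $\mathrm{Eval}(P_{i-1},\cdot)$.
   - (c) Find the pivot $i(x^t)$, computing each required $\tau(\pi)$ by Eval and Chinese remaindering.
   - (d) Set $x^{t+1}=\mathrm{Move}(x^t,\mathbf e_{i(x^t)})$.
3. Output $x^{T+1}$.

Any call of Test, including one inside Guess, may halt the algorithm with the tested state as output. If a procedure aborts, the output is the current $x^t$.

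The next theorem is our main result. It is proved in Section 6.1.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $W$ be given by (5).*

(i) **(random bits)** *Algorithm 1 uses $\mathcal O(\log(nW))$ random bits.*

(ii) **(output)** *Its output $x$ always satisfies $F(x)\le F(u^0)$ and $\|\nabla F(x)\|\le\epsilon_g$. With probability at least $1-\delta$, it also satisfies $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$.*

(iii) **(operation complexity)** *For every seed, it uses $W^{\mathcal O(1)}\epsilon_g^{-2}$ gradient evaluations and $W^{\mathcal O(1)}$ matrix-vector products. The vectors in these products have integer entries of $W^{\mathcal O(1)}$ bits.*

**Remark 3.1.** The work outside the oracle is polynomial in $n$ and $W$. The lists in Decode can be found by Sudan's algorithm [24], and $g$ and the exponents $i$ by exhaustive search.

Only the exhaustive searches cost more than $nW^{\mathcal O(1)}$ arithmetic operations, and they can be avoided. Add dummy variables so that the degree $\mu$ of $\mathbb K$ is a multiple of a fixed integer $\mu^*$ whose Euler totient is at most $\mu^*/100$, and enlarge $\ell$ accordingly. This changes only absolute constants. By the cyclotomic factorization, every prime factor of $q^\mu-1$ is then at most $(q+1)^{\mu/100}\le nW^{\mathcal O(1)}$. Trial division, the deterministic constructions of Shoup [22, 23] and the Pohlig–Hellman algorithm [19] therefore suffice.

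## 4 A short-seed method for problem (1)

We work under the assumption made in [10], which contains no constraint qualification. Let $\epsilon_1,\epsilon_2\in(0,1)$.

**Assumption 4.1.**

(a) A point $z$ with $\|c(z)\|\le\epsilon_1/2$ is given.

(b) There are constants $f_{\rm hi}$, $f_{\rm low}$ and $\gamma>0$, independent of the tolerances, with $f(z)\le f_{\rm hi}$ and $f+\gamma\|c\|^2/2\ge f_{\rm low}$ on $\mathbb R^n$.

(c) For some $\delta_f,\delta_c>0$, the set $\mathcal S=\{x:f(x)\le f_{\rm hi}+\delta_f,\ \|c(x)\|\le1+\delta_c\}$ is compact. The Hessians of $f$ and of all $c_i$ are Lipschitz on a convex open set containing $\mathcal S$.

We may take this open set to be bounded. We assume that the constants above are known, together with bounds on this set for $c$, the derivatives of $f$ and $c$, and their Lipschitz constants. The constants hidden in Theorem 4.1 depend on these quantities.

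We use the shifted constraint $\tilde c=c-c(z)$ of [10]. A single AL subproblem, with zero multiplier, is enough for our purpose.

**Algorithm 2.**

1. Set $\rho=2\gamma+8(f_{\rm hi}-f_{\rm low}+\gamma)\epsilon_1^{-2}$ and $F=f+\rho\|\tilde c\|^2/2$.
2. Apply Algorithm 1 to $F$ with $u^0=z$ and $(\epsilon_g,\epsilon_H)=(\epsilon_1,\epsilon_2)$.
3. Output the resulting point $x$ and $\lambda=\rho\tilde c(x)$.

The following theorem is proved in Section 6.2.

**Theorem 4.1.** *Let Assumption 4.1 hold. Let Assumption 3.2 hold for this $F$, with $\log D=\mathcal O(\log(n/(\epsilon_1\epsilon_2)))$. Then the output of Algorithm 2 always satisfies (2), and it is an $(\epsilon_1,\epsilon_2)$-SOSP of (1) with probability at least $1-\delta$. The algorithm uses*
$$\mathcal O\Big(\log\frac n{\epsilon_1\epsilon_2\delta}\Big)$$
*random bits. The number of gradient evaluations and products, and the bit length of the vector entries, are polynomial in $\log n$, $1/\epsilon_1$, $1/\epsilon_2$ and $1/\delta$.*

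## 5 A lower bound on the number of random bits

Since integer matrices can be easier to learn than real ones, the deterministic lower bound in [7] does not directly apply under Assumption 3.2. The next theorem adapts its resisting-oracle argument by a pigeonhole step. It is proved in Section 6.3.

**Theorem 5.1.** *Consider the instances satisfying Assumptions 3.1 and 3.2 with $u^0=0$, $(\Delta,L,U)=(4,2,3)$ and $D=\lceil8n/\epsilon_H\rceil$. Suppose that an algorithm uses at most $b$ random bits and makes at most $Q$ calls for values, gradients or products. Suppose also that its integer vectors have entries of absolute value at most $2^B$, where $B\ge0$. If*
$$2^b(Q+1)\big(B+8+\log_2(n^2/\epsilon_H)\big)\le n,\tag{8}$$
*then there is an instance on which, for every seed, its output $x$ has $\lambda_{\min}(\nabla^2F(x))=-1$.*

**Remark 5.1.** Fix $\delta$, and let $\epsilon_g,\epsilon_H\ge n^{-\omega}$ for a small absolute constant $\omega>0$. On these instances and for large $n$, Algorithm 1 has $Q,B\le n^{1/4}$ and uses $\mathcal O(\log n)$ random bits. By Theorem 5.1, every correct algorithm with $Q,B\le n^{1/4}$ needs at least $\frac12\log_2n-\mathcal O(1)$ bits. The optimal number is thus $\Theta(\log n)$. Adding a variable that is constrained to be zero gives the same lower bound for (1), even under the GLICQ.

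## 6 Proof of the main results

### 6.1 Proof of the main results in Section 3

We begin with four lemmas. The first bounds the number of successful moves.

**Lemma 6.1.** *For $x\in\mathscr L$, the procedure $\mathrm{Desc}(x)$ does not increase $F$ and takes at most $2(U+L)\Delta\epsilon_g^{-2}$ steps. A successful move from a state returns a state and lowers $F$ by at least $\epsilon_H^3/(768L^2)$. Hence at least one of any $T+1$ consecutive moves fails.*

*Proof.* For $x\in\mathscr L$ and a unit vector $d$, let
$$\chi(t)=t\nabla F(x)^Td+\tfrac12t^2d^T\nabla^2F(x)d+\tfrac16Lt^3.$$
Suppose that $\chi\le0$ on $[0,\bar t]$. Taylor's inequality gives $F(x+td)\le F(x)+\chi(t)$ as long as the segment remains in $\Omega$. Up to time $\bar t$, the segment then remains in the closed set $\mathscr L\subset\Omega$, so it cannot leave $\Omega$. Thus $F(x+\bar td)\le F(x)+\chi(\bar t)$.

For a steepest descent step and $0\le t\le\epsilon_g/(U+L)$, we have
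$$\chi(t)\le-t\epsilon_g+(U+L)t^2/2\le-t\epsilon_g/2.$$
This proves the first claim.

Now let $v$ succeed at $x$, and put $\mu_j=v^TA_x^jv>0$. By the Cauchy–Schwarz inequality, the ratios $\mu_{j+1}/\mu_j$ are nondecreasing. Therefore
$$d^TA_xd=\mu_{2K+1}/\mu_{2K}\ge(\mu_{2K}/\mu_0)^{1/(2K)}>a.$$
It follows that $d^T\widehat H(x)d<-\epsilon_H/4$, and so $d^T\nabla^2F(x)d<-\epsilon_H/8$. For $0\le t\le\epsilon_H/(4L)$ we obtain
$$\chi(t)\le-\epsilon_Ht^2/16+Lt^3/6\le-\epsilon_Ht^2/48,$$
which gives the stated decrease. Finally, $T+1$ such decreases would exceed $\Delta$. ∎

The second lemma describes the two outcomes of Test.

**Lemma 6.2.** *Let $x$ be a fixed state.*

(i) *If $\lambda_{\min}(\nabla^2F(x))<-\epsilon_H$, then $\mathrm{Test}(x)$ halts with probability at most $8/N$.*

(ii) *If $\mathrm{Test}(x)$ does not halt, then $\mathbf e_{i(x)}$ succeeds at $x$.*

*Proof.* (i) We have $\|A_x\|\ge D(U+1+7\epsilon_H/8)\ge(1+\frac1{2W})a$. Since $1+t\ge2^t$ on $[0,1]$, this gives $\|A_x\|^K\ge2^{W^3/2}a^K$.

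Let $u$ be a unit eigenvector for the eigenvalue $\|A_x\|$. By four-wise independence, $N^{-1}\sum_j(u^Ts^j)^2$ has mean $1$ and variance at most $2/N$. By Chebyshev's inequality, it is at least $1/2$ with probability at least $1-8/N$. In that case some $j$ satisfies
$$\|A_x^Ks^j\|\ge2^{(W^3-1)/2}a^K\ge\Gamma a^K\sqrt n,$$
where we used $n\le2^W$.

(ii) Here $\|A_x\|^K\ge\Gamma a^K$, so $\operatorname{tr}A_x^{2K}\ge\Gamma^2a^{2K}$. Each digit chosen in the pivot search retains at least a $1/W$ fraction of $\tau$. Since $W^\nu\le W2^W<\Gamma^2$, we get
$$\|A_x^K\mathbf e_{i(x)}\|^2\ge W^{-\nu}\Gamma^2a^{2K}>a^{2K}.\qquad∎$$

The third lemma links descent to prediction. It holds for every sequence and every choice of the sign vectors.

**Lemma 6.3.** *Fix a state $x$, a prime $q\in\mathcal Q$ and $r_1,\dots,r_M\in\mathbb F_q$. For some $0\le j<M$, the call $\mathrm{Guess}_x(r_1,\dots,r_j)$ either halts or returns $r_{j+1}$.*

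*Proof.* Cut the sequence into $T+1$ blocks and perform the corresponding moves from $x$. By Lemma 6.1, for some block $\bar r$ the vector $v(\bar r)$ fails at the state $x'$ reached just before it. The $k$ calls of Guess that predict the entries of this block all call $\mathrm{Test}(x')$. If it halts, we are done.

Otherwise it returns $y=A_{x'}^Ks$ for one of the sign vectors $s$. Since $v(\bar r)$ fails and $\|v(\bar r)\|\le q^k$,
$$|y^Tv(\bar r)|=|s^TA_{x'}^Kv(\bar r)|\le\sqrt n\,a^Kq^k\le q^k\|y\|/\Gamma.\tag{9}$$

Suppose that all $k$ guesses are wrong. Let $(y',y'')$ be the vector obtained by contracting $y$ with $\bar r_1,\dots,\bar r_{i-1}$, and let $\eta=\|y'+\bar r_iy''\|$. The guess is an integer $t\ne\bar r_i$ with $\|y'+ty''\|\le\eta$. Subtracting gives $\|y''\|\le2\eta$, and hence $\|y'\|\le(2q-1)\eta$. Thus $\|(y',y'')\|\le3q\eta$.

Each of the $k$ contractions therefore divides the norm by at most $3q$, so $|y^Tv(\bar r)|\ge(3q)^{-k}\|y\|$. As $y\neq0$, comparison with (9) gives $\Gamma\le(3q^2)^k\le(12W^{60})^W$. This is false for $W\ge W_0$. ∎

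The fourth lemma shows that this weak prediction suffices on most lines. Call $(p,p')$ *bad* if $\mathrm{Decode}(p,p')$, run with correct inputs, neither halts through Test nor returns the restriction of $P$.

**Lemma 6.4.** *Fix the sign vectors, a state $x$, a prime $q\in\mathcal Q$, a polynomial $P$ of degree at most $\kappa$, and a stride $\sigma$. The fraction of bad pairs in $\mathbb K^2$ is at most $8M^2\kappa/q$.*

*Proof.* For the analysis, define $\phi_j(w)=P(w)$ whenever the call in (6) halts. This does not affect a call of Decode in which nothing halts. It therefore suffices to bound the probability that steps 2 and 3 of Decode fail with these completed functions.

For $w\in\mathbb K$, apply Lemma 6.3 to $P(w),P(g^\sigma w),\dots,P(g^{(M-1)\sigma}w)$. It gives some $j$ with $\phi_j(g^{j\sigma}w)=P(g^{j\sigma}w)$. Multiplication by $g^{j\sigma}$ is a bijection. Hence there is an index $j^*$ such that $\phi_{j^*}=P$ on at least a $1/M$ fraction of $\mathbb K$.

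Draw $(w_0,w_1)$ uniformly from $\mathbb K^2$. Independently, draw a uniform pair of distinct elements $t_0,t_1\in\mathbb F_q$. Then
$$(p,p')=(w_0+t_0w_1,\ w_0+t_1w_1)$$
is uniform on $\mathbb K^2$. Parametrize the line as $w_0+tw_1$. This affine change preserves degrees and numbers of agreements. In the new parametrization the list depends only on $(w_0,w_1)$, and step 3 checks its members at $t_0$.

The points $w_0+tw_1$ are uniform and pairwise independent. The number of them at which $\phi_{j^*}=P$ has mean at least $q/M$ and variance at most its mean. By Chebyshev's inequality, the true restriction is missing from the list with probability at most $4M/q$.

Each $j$ contributes fewer than $4M$ polynomials to the list. Indeed, two distinct members have at most $\kappa$ points of agreement in common. The agreement sets of $4M$ members would therefore cover at least $2q-8M^2\kappa>q$ points, which is impossible.

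The list thus has at most $4M^2$ members. Each incorrect member agrees with the true restriction at the independent point $t_0$ with probability at most $\kappa/q$. The total failure probability is at most $(4M+4M^2\kappa)/q\le8M^2\kappa/q$. ∎

*Proof of Theorem 3.1.* (i) The seed has $3\ell+4\lceil\log_2(Nn)\rceil$ bits, and $\ell\le93(k+\log_2W)$.

(iii) We have $J,\ell=\mathcal O(W)$ and $M,\kappa=\mathcal O(W^2)$. For one iteration and one prime, the number of calls of Eval is at most
$$JM(\ell+1)(\kappa+1)W+\nu W=\mathcal O(W^7).$$
Each of them makes at most $(\kappa+1)\ell M(\ell+1)=\mathcal O(W^6)$ calls of Decode. There are at most $W$ iterations and $3W^5$ primes, and each call of Decode makes $qM\le2W^{32}$ calls of Guess. A run therefore contains
$$\mathcal O(W^{19})\text{ calls of Decode and }\mathcal O(W^{51})\text{ calls of Guess and Test.}\tag{10}$$

A call of Guess makes at most $T$ moves. A move costs $K$ products and at most one call of Desc, and a test costs at most $NK$ products. Together with Lemma 6.1 and $U,L,\Delta\le W$, this gives the stated counts. Every vector used in a product has norm at most $(2D(U+1))^Kq^k\sqrt n$, which gives the bound on the bit length.

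(ii) Every possible output is a state, so the first assertion holds. For the second, define a sequence that does not depend on the seed:
$$\bar x^0=\mathrm{Desc}(u^0),\qquad\bar x^{t+1}=\mathrm{Move}(\bar x^t,\mathbf e_{i(\bar x^t)}).$$

Consider an *ideal run* of all $T+1$ iterations, in which Decode and Eval always return the true answers. In this run we only note the states at which Test is called, without executing the tests. If $\alpha w'=0$ in Eval, we skip the computation of records for $w'$. The ideal run has iterates $\bar x^t$ and satisfies (10). It depends on the three random integers but not on the sign vectors, because the states visited by Guess are determined by true values of the polynomials.

Let $\mathcal E_1$ be the event that Test would halt at some noted state $x$ with $\lambda_{\min}(\nabla^2F(x))<-\epsilon_H$. Conditional on the three integers, the noted states are fixed. Lemma 6.2(i) and (10) give
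$$\Pr(\mathcal E_1)=\mathcal O(W^{51}/N)=\mathcal O(W^{-2}).$$

Let $\mathcal E_2$ be the event that, in the ideal run, $\alpha w'=0$ occurs or Decode receives a bad pair. Condition on the sign vectors, and consider one position in the nested loops at which Decode is called. This position fixes $\bar x^t$, $q$, $P$, $\sigma$, $e$ and the order of the two endpoints, so it fixes the set of bad pairs.

The position lies within a call $\mathrm{Eval}(P,w)$, in the pass for some $w'=w+\theta\xi$ with $\theta\ne0$. The argument $w$ is a function of $(\alpha,\beta)$, because it comes either from a point on a table line or from the pivot search at $\bar x^t$. The index of the record being computed is a function $j(i)$ of the exponent $i$ in $w'=g^i\alpha$.

Suppose first that $(\alpha,\beta,\xi)$ is uniform on $\mathbb K^3$. Then so is $(\alpha,\beta,w')$, and $\Pr(\alpha w'=0)\le2/q$. For each fixed $i$, the pair $(g^{j(i)}\alpha,g^{j(i)+e}\beta)$ is uniform on $\mathbb K^2$. Moreover, the event $w'=g^i\alpha$ has conditional probability $1/|\mathbb K|$ given $(\alpha,\beta)$. Summing over the $|\mathbb K|-1$ values of $i$ and using Lemma 6.4, we see that this call receives a bad pair with probability at most $8M^2\kappa/q$.

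In the algorithm, $\alpha,\beta,\xi$ are independent, and each takes any given value with probability at most $2/|\mathbb K|$. The preceding probabilities thus increase by a factor of at most $8$. A union bound over all positions, including all primes, gives
$$\Pr(\mathcal E_2)=\mathcal O(W^{19}\cdot W^6/W^{30})=\mathcal O(W^{-5}).$$
For $W\ge W_0$ we conclude that $\Pr(\mathcal E_1\cup\mathcal E_2)\le1/W\le\delta$.

Suppose that neither event occurs. By induction over the calls, the actual run follows the ideal run until Test halts. Such a halt must occur. Indeed, Lemma 6.1 shows that $\mathbf e_{i(\bar x^t)}$ fails at $\bar x^t$ for some $t\le T$, and then $\mathrm{Test}(\bar x^t)$ halts by Lemma 6.2(ii). Since $\mathcal E_1$ does not occur, the first state at which Test halts satisfies $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$. ∎

### 6.2 Proof of the main results in Section 4

*Proof of Theorem 4.1.* The reduction follows [10]. Since $\|\tilde c\|^2\ge\|c\|^2/2-\|c(z)\|^2$, we have
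$$F(x)\ge f_{\rm low}-\gamma+(\rho/2-\gamma)\|\tilde c(x)\|^2.$$
Also $F(z)=f(z)\le f_{\rm hi}$. By the choice of $\rho$, every $x$ with $F(x)\le F(z)$ satisfies $\|\tilde c(x)\|\le\epsilon_1/2$. Such a point has $\|c(x)\|\le\epsilon_1$ and $f(x)\le f_{\rm hi}$, so the level set is a closed subset of $\mathcal S$. Moreover,
$$\nabla F=\nabla f+\rho\nabla c\,\tilde c,\qquad\nabla^2F=\nabla^2f+\rho\sum_i\tilde c_i\nabla^2c_i+\rho\nabla c\nabla c^T.\tag{11}$$

Assumption 3.1 therefore holds with $\Delta=\mathcal O(1)$ and $L,U=\mathcal O(\epsilon_1^{-2})$. Consequently $W$ is polynomial in $\log n$, $1/\epsilon_1$, $1/\epsilon_2$ and $1/\delta$, and the complexity bounds follow from Theorem 3.1.

With $\lambda=\rho\tilde c(x)$, the first identity in (11) gives (2). In the second identity, the last term vanishes on the null space of $\nabla c(x)^T$. Hence $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_2$ implies (3). ∎

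### 6.3 Proof of the main results in Section 5

*Proof of Theorem 5.1.* Run the algorithm with each seed on $F_0(x)=\|x\|^2/2$ and $\widehat H\equiv I$. Let $R=2^b(Q+1)$. These runs use at most $R$ integer vectors. Their query points and outputs span a subspace $V$ of dimension at most $R\le n$.

Fix an orthonormal basis of $V$, and let $\eta=\epsilon_H/(32\sqrt n)$. To each $y\in\{0,1\}^n$, assign the numbers $v^Ty$ for all integer vectors $v$ used, and the numbers $\lfloor o^Ty/\eta\rfloor$ for all basis vectors $o$. By (8), the number of possible assignments is at most
$$(3\cdot2^Bn)^R(66n/\epsilon_H)^R<2^n.$$
Two vectors therefore receive the same assignment. Their difference $w\in\{0,\pm1\}^n$ is nonzero and orthogonal to every $v$. Its projection onto $V$ has norm at most $\epsilon_H/32$.

Let $u$ be the normalized projection of $w$ onto $V^\perp$. Then $\|uu^T-ww^T/\|w\|^2\|\le\epsilon_H/32$. Define
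$$F(x)=\|x\|^2/2+2(\cos(u^Tx)-1).$$
This function satisfies Assumption 3.1 with the stated constants. On $V$ it has the same values and gradients as $F_0$, and its Hessian is $I-2uu^T$.

For $x\in V$, put $\widehat H(x)=I-(j/D)ww^T$, where $j$ is an integer nearest to $2D/\|w\|^2$. The error is at most $n/(2D)+\epsilon_H/16\le\epsilon_H/8$. For $x\notin V$, round the Hessian entrywise to multiples of $1/D$, with error at most $n/(2D)$. Assumption 3.2 then holds.

Every run receives the same answers as it did on $F_0$. Its output therefore lies in $V$, where the least eigenvalue of the Hessian is $-1$. ∎

## 7 Future work

Several questions remain open. First, the exponent of $W$ in our bound on the number of products exceeds $100$. It would be interesting to know whether a logarithmic seed is compatible with the operation complexity of [10]. Second, we use Assumption 3.2 to reduce exact linear measurements of the Hessian modulo a prime. We do not know whether a short seed suffices for exact products with an arbitrary real Hessian. Lastly, our upper and lower bounds differ by a constant factor, and one may ask whether $(1+o(1))\log_2n$ random bits are enough for fixed tolerances.
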